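# SHARP RATES FOR SPATIAL REGRESSION WITH PDE REGULARIZATION ON THE DELAUNAY TRIANGULATION OF ARBITRARY DATA LOCATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract:** Spatial regression with partial differential equation (PDE) regularization is often computed with linear finite elements on the Delaunay triangulation of the data. We ask how much accuracy this estimator can lose when the $n$ data locations are badly placed. We consider polygonal domains, homogeneous Dirichlet conditions, coercive operators whose principal part is the Laplacian, and the mean square error at the data locations. If the boundary is subdivided finely enough, the estimator is consistent for every configuration of locations. Its worst-case rate, however, is exactly $n^{-4/9}$ over an $H^2$ ball and exactly $n^{-4/7}$ for each nonzero $C^2$ field, in place of the usual $n^{-2/3}$. We also obtain the sharp dependence on the radius of the largest gap in the data. The loss occurs under random sampling as well. For locations drawn uniformly outside a disc, and a $C^2$ field with definite Hessian on the closed disc, the optimally tuned rate is exactly $n^{-3/5}$. Adding $O(n^{2/3})$ mesh nodes restores the rate $n^{-2/3}$ for all designs and all $H^2$ fields.

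**Key words and phrases:** Delaunay triangulation, finite elements, irregular design, smoothing, spatial statistics.

## 1. Introduction

This paper studies how the position of the data affects spatial regression with partial differential equation regularization (SR-PDE). The method estimates a field by least squares, penalizing its misfit with respect to a PDE (Ramsay (2002); Sangalli, Ramsay and Ramsay (2013); Azzimonti et al. (2014)). The estimate is computed by mixed finite elements, and a standard choice of mesh is the Delaunay triangulation of the data locations. With this choice, the design determines the penalty as well as the loss.

The closest earlier work is Arnone et al. (2022). They prove that the mean square error (MSE) of this estimator at the data locations is $O(n^{-2/3})$, which is the optimal rate for two derivatives in the plane (Stone (1982)). They assume that the triangulation is quasi-uniform. This is a strong condition on the data, since it excludes clusters, gaps, and independent uniform samples. We ask what happens without it: *how slowly can the estimator converge if the locations are arbitrary?*

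One might expect no loss at all. On a convex domain, the infinite-dimensional estimator attains $n^{-2/3}$ for every design (Remark 1). Moreover, on intervals and metric graphs, the mixed finite-element fit with nodes at the data is exact at those nodes, whatever their spacing (Bolin et al. (2026)). One might equally expect inconsistency, because the triangles need not shrink and can be arbitrarily flat. We show that the truth lies strictly in between.

To our knowledge, the existing theory does not cover this situation. The minimax rates of Doumèche (2026) for physics-informed regression involve no triangulation. The finite-element bounds of Bolin (2026) and the triangulation splines of Pyeon, Lim and Jeong (2026) rely on shape regularity. Hu, Green and Tibshirani (2022) study a first-order penalty on the Voronoi diagram of a random sample. In numerical analysis, linear elements may diverge on distorted meshes (Oswald (2015)), and they converge if the circumradii tend to zero (Kobayashi and Tsuchiya (2014)). A gap in the data violates the latter condition.

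Section 2 describes the setting. We take a Laplacian with lower-order terms, null forcing and boundary data, and a triangulation with largest circumradius $R$. Section 3 shows that the MSE is at most of order

$$n^{-2/3}+R^{2/3}n^{-4/9}\quad\text{for } H^2 \text{ fields},\qquad n^{-2/3}+R^{4/7}n^{-4/7}\quad\text{for } C^2 \text{ fields}.$$

Section 4 shows that both terms involving $R$ are sharp whenever they dominate. Section 5 proves the exact rate $n^{-3/5}$ for a uniform sample with a circular gap, on which the Hessian of the field is definite. Section 6 discusses the scope of the results.

## 2. The Finite-Element Estimation Problem

Let $\Omega\subset\mathbb R^2$ be a bounded polygonal Lipschitz domain, possibly nonconvex or with holes. At distinct locations $p_1,\dots,p_n\in\Omega$, we observe

$$z_i=f_0(p_i)+\varepsilon_i .$$

The errors are uncorrelated, with mean zero and variance $\sigma^2>0$. Throughout, $f_0$ vanishes on $\partial\Omega$. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L^2(\Omega)$, and $\|v\|_n^2=n^{-1}\sum_i v(p_i)^2$.

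**Assumption 1.** *The operator is $Lf=-\Delta f+\mathbf b\cdot\nabla f+qf$, with $\mathbf b$ and $q$ bounded, and its bilinear form is coercive on $H^1_0(\Omega)$.*

Let $\mathcal T$ be a conforming triangulation of $\Omega$. Denote by $o_T$ and $R_T$ the circumcenter and circumradius of a triangle $T$, and put $R=\max_TR_T$. Fix $R_0\ge\operatorname{diam}\Omega$.

**Assumption 2.** *Every $p_i$ is a node of $\mathcal T$, the two angles opposite each interior edge sum to at most $\pi$, and $R\le R_0$.*

Both assumptions are in force from now on. Unless stated otherwise, the positive constants $c$ and $C$ depend only on $\Omega$, $L$, $\sigma$ and $R_0$.

Let $V$ be the space of continuous piecewise linear functions, and $V_0$ the subspace vanishing on $\partial\Omega$. Denote the nodes by $\xi_i$, the nodal basis by $\psi_i$, and nodal interpolation by $I$, and write $v_i=v(\xi_i)$. For $v\in V$, define $\Delta_hv,L_hv\in V_0$ by

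$$(\Delta_hv,\phi)=-(\nabla v,\nabla\phi),\qquad (L_hv,\phi)=(\nabla v,\nabla\phi)+(\mathbf b\cdot\nabla v+qv,\phi),\qquad\phi\in V_0 .$$

For null forcing and boundary data, the estimator of Arnone et al. (2022, Section 4) is

$$\hat f_h=\operatorname*{argmin}_{v\in V_0}\ \frac1n\sum_{i=1}^n(v(p_i)-z_i)^2+\lambda\|L_hv\|^2 .$$

For $v\in V_0$, we have $\|L_hv+\Delta_hv\|\le C\|\nabla v\|$. Coercivity bounds $\|\nabla v\|$ by a multiple of either $\|L_hv\|$ or $\|\Delta_hv\|$. Hence these two norms are equivalent on $V_0$, and we use this without further mention.

The mean $f^*=\mathbb E\hat f_h$ attains the minimum

$$J(\lambda)=\min_{v\in V_0}\big\{\|v-f_0\|_n^2+\lambda\|L_hv\|^2\big\}.\tag{2.1}$$

Let $\alpha_1\ge\alpha_2\ge\cdots$ be the singular values of the evaluation map from $(V_0,\|L_h\cdot\|)$ to $(\mathbb R^n,\|\cdot\|_n)$. The smoothing matrix $S$ is symmetric with eigenvalues $\alpha_j^2/(\alpha_j^2+\lambda)$, and

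$$\operatorname{MSE}(\lambda):=\mathbb E\|\hat f_h-f_0\|_n^2=\|f^*-f_0\|_n^2+\frac{\sigma^2}{n}\operatorname{Tr}S^2 .\tag{2.2}$$

### 2.1. The Delaunay triangulation of the data

Let $X\subset\Omega$ be finite and nonempty. Choose nodes on $\partial\Omega$, including the corners, so that the closed disc having any boundary segment as diameter contains no node other than its endpoints. This is always possible. Place nodes on the sides at a common small distance from each corner, and subdivide the remaining part of each side finely.

The boundary segments are then edges of every Delaunay triangulation of the full set of nodes. We call the part lying in $\Omega$ a *Delaunay triangulation of $X$*. Its open circumdiscs contain no node. The next fact is standard in mesh generation (Ruppert (1995)).

**Lemma 1.** *In a Delaunay triangulation of $X$, all circumcenters lie in $\bar\Omega$. Hence $R\le\sup_{x\in\Omega}\operatorname{dist}(x,X)$, and Assumption 2 holds whenever $X$ contains the data locations.*

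**Proof.** Suppose $o_T\notin\bar\Omega$. The segment from a generic interior point $x$ of $T$ to $o_T$ crosses a boundary segment $e$ inside the circumdisc. The open disc contains no node, so $e$ contains a chord separating $x$ from $o_T$. The cap on the side of $x$ lies in the disc with diameter $e$. It also contains a vertex of $T$ off the line of $e$, which is a contradiction. ∎

### 2.2. The stiffness matrix and a measure on the edges

Give each interior edge $e=[\xi_i,\xi_j]$ the weight $w_e=w_{ij}$, equal to half the sum of the cotangents of the opposite angles. Assumption 2 says that $w_e\ge0$. By the classical cotangent formula (see Bobenko and Springborn (2007)), for $v\in V$, $\phi\in V_0$ and each interior node,

$$(\nabla v,\nabla\phi)=\sum_e w_{ij}(v_i-v_j)(\phi_i-\phi_j),\qquad (Av)_i:=(\nabla v,\nabla\psi_i)=\sum_jw_{ij}(v_i-v_j).\tag{2.3}$$

In particular, $A$ satisfies the discrete maximum principle. We write $\|A\phi\|_1=\sum_i|(A\phi)_i|$, summing over interior nodes, and $AF$ for $A(IF)$. With $m_i=\int\psi_i$, the support of $\psi_i$ has area $3m_i$, and the element mass matrices give

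$$\tfrac14\sum_im_iv_i^2\le\|v\|^2\le\sum_im_iv_i^2 .\tag{2.4}$$

Let $\mu$ be the measure on the interior edges that has density $w_e|e|$ with respect to length on $e$. Denote by $F_{\tau\tau}$ the second derivative of $F$ along the edge.

**Lemma 2.** *For $F\in C^2(\bar\Omega)$ and $\phi\in V_0$,*

$$(\nabla IF,\nabla\phi)=-\int\phi\,F_{\tau\tau}\,d\mu .\tag{2.5}$$

*If $\chi\ge0$ is Lipschitz and vanishes on all triangles with $R_T>\rho$, then*

$$\int\chi\,d\mu\le2\int_\Omega\chi+\rho\int_\Omega|\nabla\chi|+\rho\int_{\partial\Omega}\chi .\tag{2.6}$$

**Proof.** The operator $A$ annihilates affine functions, so $\sum_jw_{ij}(\xi_j-\xi_i)=0$. Taylor's formula gives

$$F_j-F_i-\nabla F(\xi_i)\cdot(\xi_j-\xi_i)=|e|\int_e\psi_iF_{\tau\tau}.$$

Multiplying by $w_{ij}$ and summing over $j$ proves (2.5) for $\phi=\psi_i$, and hence for all $\phi$.

For (2.6), apply the divergence theorem to $\chi\,(x-o_T)$ on each triangle. On a side $e$ with opposite angle $\theta$, the outward normal component of $x-o_T$ is $\frac12|e|\cot\theta$. The interior sides therefore contribute $\int\chi\,d\mu$. The remaining terms are bounded using $|x-o_T|\le R_T$ on $T$. ∎

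The measure $\mu$ is the distributional Laplacian of $I(|x|^2/2)$, the familiar lifting of the triangulation to a paraboloid. Inequality (2.6) allows it to concentrate along a curve, with mass of order $R$ per unit length. This concentration is the source of the slow rates.

## 3. Consistency of the Estimator: Arbitrary Data Locations

### 3.1. Convergence of the bias term

The main step is a trace inequality for $\mu$. Its proof adapts the truncation method for elliptic equations with $L^1$ data (Stampacchia (1965); Bénilan et al. (1995)).

**Lemma 3.** *Let $g\ge0$ be bounded and measurable on the edges. Suppose that $R_T\le\rho$ for every triangle within distance $\rho$ of $\operatorname{supp}g$. Then, for all $\phi\in V_0$ and $\epsilon>0$,*

$$\int(I|\phi|)\,g\,d\mu\le\epsilon\|A\phi\|_1+C\Big(1+\frac{\rho^2\|g\|_\infty}{\epsilon}\Big)^{1/2}\|g\|_{L^2(\mu)}\|\phi\| .$$

**Proof.** Put $a=\|A\phi\|_1$, $b=\|\phi\|$, $g_2=\|g\|_{L^2(\mu)}$ and $g_\infty=\|g\|_\infty$. We may assume that all four are positive.

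Let $\zeta=(1-\operatorname{dist}(\cdot,\operatorname{supp}g)/\rho)_+$ and $\mu'=\zeta\mu$. For Lipschitz $\chi\ge0$ vanishing on $\partial\Omega$, applying (2.6) to $\chi\zeta$ gives

$$\int\chi\,d\mu'\le3\int_\Omega\chi+\rho\int_\Omega|\nabla\chi| .\tag{3.1}$$

For $t>0$, let $\phi^t=I\min(|\phi|,t)$, and let $\tilde\phi_i$ be $\phi_i$ clipped to $[-t,t]$. Since the weights are nonnegative,

$$\|\nabla\phi^t\|^2\le\sum_ew_{ij}(\tilde\phi_i-\tilde\phi_j)(\phi_i-\phi_j)=\sum_i\tilde\phi_i(A\phi)_i\le ta .$$

Also $\|\phi^t\|\le2b$ by (2.4). Thus (3.1) gives

$$\int(\phi^t)^2d\mu'\le CX_t,\qquad X_t:=b^2+\rho b\sqrt{ta}.$$

The function $\phi^{2t}-\phi^t$ takes values in $[0,t]$. Its support has area at most $3\sum_{|\phi_i|>t}m_i\le12b^2/t^2$. By (3.1) and the Cauchy–Schwarz inequality,

$$\int(\phi^{2t}-\phi^t)\,d\mu'\le C\big(b^2/t+\rho b\sqrt{a/t}\big).$$

Summing over the levels $t,2t,4t,\dots$ gives $\int(I|\phi|-\phi^t)\,d\mu'\le CX_t/t$. Therefore

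$$\int(I|\phi|)\,g\,d\mu\le C\big(g_2X_t^{1/2}+g_\infty X_t/t\big).$$

Set $Y=g_2b+(\rho^2g_\infty a)^{1/3}(g_2b)^{2/3}$ and $t=Yg_\infty/g_2^2$. Then $g_2^2X_t\le2Y^2$, so the right-hand side is at most $CY$. Young's inequality with exponents $3$ and $3/2$ completes the proof. ∎

**Lemma 4.** *Let $u\in V$, and let $\epsilon_i,\Lambda\ge0$ satisfy*

$$|(\nabla u,\nabla\phi)|\le\sum_i\epsilon_i|(A\phi)_i|+\Lambda\|\phi\|\qquad\text{for all }\phi\in V_0 .$$

*Then some $v\in V_0$ has $\|\Delta_hv\|\le\Lambda$ and $|v_i-u_i|\le\epsilon_i+\max_{\partial\Omega}|u|$ at every interior node.*

**Proof.** Apply the Hahn–Banach theorem on the subspace of pairs $(A\phi,\phi)$. It gives $d,y\in V_0$ with $|d_i|\le\epsilon_i$, $\|y\|\le\Lambda$ and

$$(\nabla u,\nabla\phi)=\sum_id_i(A\phi)_i+(y,\phi).$$

This says that $-\Delta_h(u-d)=y$. Now subtract from $u-d$ the discrete harmonic function with the boundary values of $u$, and use the maximum principle. ∎

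We combine (2.5) with these two lemmas, taking $g=|D^2F|$ and $\rho$ as in Lemma 3. For every $F\in C^2(\bar\Omega)$ and $\epsilon>0$, we obtain $v\in V_0$ such that

$$\|v-IF\|_\infty\le\epsilon+\max_{\partial\Omega}|F|,\qquad\|L_hv\|^2\le C\Big(1+\frac{\rho^2\|D^2F\|_\infty}{\epsilon}\Big)\int|D^2F|^2d\mu .\tag{3.2}$$

**Theorem 1.** *Under Assumptions 1 and 2, for every $\lambda>0$,*

$$\|f^*-f_0\|_n^2\le J(\lambda)\le\begin{cases}C\|f_0\|_{H^2}^2\,(\lambda+R^{6/5}\lambda^{2/5}),&f_0\in H^2(\Omega),\\[2pt] C\|f_0\|_{C^2}^2\,(\lambda+R^{4/3}\lambda^{2/3}),&f_0\in C^2(\bar\Omega).\end{cases}$$

**Proof.** By homogeneity, we may assume that the norm of $f_0$ is one.

In the $C^2$ case, (2.6) gives $\mu(\Omega)\le C$. Hence (3.2), with $\rho=R$, yields $J(\lambda)\le\epsilon^2+C\lambda(1+R^2/\epsilon)$. Take $\epsilon^3=\lambda R^2$.

In the $H^2$ case, extend $f_0$ boundedly to $H^2(\mathbb R^2)$. Let $F$ be its convolution with $s^{-2}\varphi(\cdot/s)$, where $\varphi$ is a smooth even mollifier. Then

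$$\|D^2F\|\le C,\qquad\|D^2F\|_\infty+\|D^3F\|\le C/s,\qquad\|F-f_0\|_\infty\le Cs .$$

The last bound follows from Fourier inversion, because $|k|^{-2}(1-\hat\varphi(sk))$ has $L^2(\mathbb R^2)$ norm $Cs$.

Inequality (2.6) and the trace theorem in $W^{1,1}(\Omega)$ give $\int|D^2F|^2d\mu\le C(1+R/s)$. Using (3.2) with $\epsilon=s$, we obtain

$$J(\lambda)\le C(s^2+\lambda+\lambda R^3/s^3).$$

Take $s^5=\lambda R^3$. ∎

### 3.2. Convergence of the variance term

Agmon's inequality holds on every triangulation satisfying Assumption 2. We prove this by Stampacchia's level-set argument.

**Lemma 5.** *For $v\in V_0$, we have $\|v\|_\infty^2\le C\|v\|\,\|\Delta_hv\|$.*

**Proof.** Let $v\ne0$ and $\Lambda=\|\Delta_hv\|$. For $t>0$, put

$$\phi=I(v-t)_+,\qquad m(t)=\sum_{v_i>t}m_i,\qquad U(t)=\int_\Omega\phi=\sum_im_i(v_i-t)_+ .$$

By (2.3), $\|\nabla\phi\|^2\le(\nabla v,\nabla\phi)\le\Lambda\|\phi\|$. The Sobolev inequality gives $\|\phi\|\le C\|\nabla\phi\|_{L^1}\le Cm(t)^{1/2}\|\nabla\phi\|$. Hence $\|\phi\|\le C\Lambda m(t)$ and $U(t)\le C\Lambda m(t)^{3/2}$.

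Since $U'=-m$ almost everywhere, $(U^{1/3})'\le-c\Lambda^{-2/3}$ as long as $U>0$. Moreover, $U(t)\le\|v\|^2/t$ by (2.4). Therefore

$$\max v\le t+C\Lambda^{2/3}(\|v\|^2/t)^{1/3}.$$

Take $t^2=\Lambda\|v\|$, and repeat the argument for $-v$. ∎

**Theorem 2.** *Under Assumptions 1 and 2, $\operatorname{Tr}S^2\le\operatorname{Tr}S\le C\lambda^{-1/2}$ for every $\lambda>0$.*

**Proof.** By the min–max principle and Weyl's law, the $k$th eigenvalue of $-\Delta_h$ on $V_0$ is at least $ck$. Thus $\|v\|\le C\|\Delta_hv\|/k$ on a subspace of codimension at most $k-1$. On this subspace, Lemma 5 gives $\|v\|_\infty^2\le C\|L_hv\|^2/k$.

The squared Hilbert–Schmidt norm of the evaluation map on this subspace is the average of the squared norms of the $n$ point evaluations. Hence $\sum_{j\ge k}\alpha_j^2\le C/k$, and $\operatorname{Tr}S\le k-1+C/(k\lambda)$. Take $k=\lceil\lambda^{-1/2}\rceil$. ∎

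### 3.3. Convergence of the MSE

**Theorem 3.** *Let Assumptions 1 and 2 hold.*

*(a) If $\|f_0\|_{H^2}\le1$ and $\lambda=\min(n^{-2/3},R^{-4/3}n^{-10/9})$, then*

$$\operatorname{MSE}(\lambda)\le C\big(n^{-2/3}+R^{2/3}n^{-4/9}\big).$$

*(b) If $\|f_0\|_{C^2}\le1$ and $\lambda=\min(n^{-2/3},R^{-8/7}n^{-6/7})$, then*

$$\operatorname{MSE}(\lambda)\le C\big(n^{-2/3}+R^{4/7}n^{-4/7}\big).$$

*In particular, on a Delaunay triangulation of any $n$ locations, the MSE is at most $Cn^{-4/9}$ in case (a) and $Cn^{-4/7}$ in case (b).*

**Proof.** Insert Theorems 1 and 2 into (2.2). The last statement follows from Lemma 1. ∎

**Corollary 1.** *Add to the data locations the points in $\Omega$ of a square lattice with spacing $n^{-1/3}$, and take a Delaunay triangulation of the union. Then $\operatorname{MSE}(n^{-2/3})\le Cn^{-2/3}$ for every design and all $\|f_0\|_{H^2}\le1$. For $\|f_0\|_{C^2}\le1$, spacing $n^{-1/6}$ suffices. These lattices add $O(n^{2/3})$ and $O(n^{1/3})$ interior nodes, respectively.*

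**Proof.** By Lemma 1, $R$ is at most a constant times the spacing. Apply Theorems 1 and 2. ∎

**Remark 1.** Suppose $\Omega$ is convex. The infinite-dimensional estimator has squared bias at most $\lambda\|Lf_0\|^2$, since $f_0$ is a competitor in its version of (2.1). The proof of Theorem 2 applies to it with the classical Agmon inequality. It therefore attains $n^{-2/3}$ for every design, and the slower rates below are due to the discretization.

**Remark 2.** A quasi-uniform triangulation has $R=O(n^{-1/2})$. Under Assumption 1, Theorem 3(a) thus gives the rate of Arnone et al. (2022, Theorem 6) without self-adjointness or convexity. It also dispenses with their conditions $f_0\in W^{2,p}$, $p>2$, and $Lf_0\in H^1_0$.

## 4. Sharpness of the Rates

### 4.1. A lower bound for the variance term

**Lemma 6.** *Fix a closed square $Q\subset\Omega$ and $c_0>0$. Suppose that $R_T\le\delta$ for all triangles meeting $Q$, and that every subsquare $Q'$ of side at least $\delta$ contains at least $c_0n|Q'|$ locations. Then, for small $\delta$ and all $\lambda\le1$,*

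$$\operatorname{Tr}S^2\ge c\min(\lambda^{-1/2},\delta^{-4/3}),$$

*where $c$ also depends on $Q$ and $c_0$.*

**Proof.** Let $k=\lfloor\min(\lambda^{-1/4},c_1\delta^{-2/3})\rfloor$, with $c_1$ small. Divide $Q$ into $k^2$ equal squares. In the middle half of each, place a bump $\beta_j$ that equals one on the middle quarter and has $|D^2\beta_j|\le Ck^2$. By (2.6), $\mu(\operatorname{supp}\beta_j)\le Ck^{-2}$.

Choose $F=\sum_jt_j\beta_j$, with $\sum_jt_j^2=1$, whose vector of values at the data is orthogonal to the first $k^2-1$ left singular vectors of the evaluation map. Apply (3.2) with $\rho=\delta$ and $\epsilon=(k\delta)^2\le c_1^3/k$. The resulting $v$ has $\|L_hv\|\le Ck$, and so

$$c/k\le\|F\|_n\le\epsilon+Ck\,\alpha_{k^2}.$$

For small $c_1$, this gives $\alpha_{k^2}^2\ge ck^{-4}\ge c\lambda$. Thus $k^2$ eigenvalues of $S$ are bounded away from zero. ∎

### 4.2. Least favorable designs

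**Theorem 4.** *Under Assumption 1, the following statements hold for all large $n$.*

*(a) If $Cn^{-1/3}\le\rho\le R_0$, there are $n$ distinct locations, a Delaunay triangulation of them with $R\le\rho$, and a field with $\|f_0\|_{H^2}\le1$, such that*

$$\inf_{\lambda>0}\operatorname{MSE}(\lambda)\ge c\rho^{2/3}n^{-4/9}.$$

*(b) Fix any nonzero $f_0\in C^2(\bar\Omega)$ vanishing on $\partial\Omega$, and let the constants depend on it. If $Cn^{-1/6}\le\rho\le R_0$, there are $n$ distinct locations and a Delaunay triangulation of them with $R\le\rho$, such that*

$$\inf_{\lambda>0}\operatorname{MSE}(\lambda)\ge c\rho^{4/7}n^{-4/7}.$$

**Proof.** *Step 1: the design.* Fix a closed disc $U\subset\Omega$ and a disjoint closed square $Q\subset\Omega$. In case (b), choose $U$ so that $D^2f_0$ is definite on it. This is possible because one of the functions $\pm f_0+\epsilon|x|^2$ has an interior maximum for small $\epsilon>0$.

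Put $r=c_2\rho$, with $c_2$ small, and

$$s=r^{1/3}n^{-2/9}\ \text{ in case (a)},\qquad s=(r/n)^{1/7}\ \text{ in case (b)},\qquad t=s^2/r .$$

The constant in the hypothesis on $\rho$ makes $r/s$ as large as we need. In particular, $t\le s/4$.

Take circles of radius $r$, with centers at least $5r$ apart, whose concentric discs of radius $2r$ lie in $U$. Mark $N$ points on these circles, at least $5s$ apart. In case (a), use one circle and $N=1$. In case (b), use of order $r^{-2}$ circles, each with of order $r/s$ marked points. Then $N\asymp1/(rs)\le Cn^{1/3}$.

At a marked point $y_0$, let $\tau$ and $\mathbf n$ be the unit tangent and outward normal. Form a *group* of four sites,

$$y_0,\qquad y_1=y_0+s\tau-t\mathbf n,\qquad y_2=y_0-s\tau-t\mathbf n,\qquad y_3=y_0+2t\mathbf n .$$

The site $y_0$ is the centroid of the other three.

Next take a square lattice with spacing of order $n^{-1/2}$ and at most $n/2$ points in $\Omega$. Its points outside the discs of radius $2r$ are data locations. Share the remaining locations as evenly as possible among the $4N$ sites. Each site $y_j$ becomes a cluster $\mathcal C_j$ of at least $n/(16N)$ equally spaced points, on a segment of length $\eta$ centered at $y_j$.

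Fix boundary nodes as in Section 2.1, valid for all small $\eta$. Lemma 1 gives $R\le4r+Cn^{-1/2}\le\rho$. Lemma 6 applies with $\delta\asymp n^{-1/2}$. Below, $o(1)$ refers to $\eta\to0$ with $n$ fixed.

*Step 2: for small $\eta$, every edge leaving $\mathcal C_0$ ends in $\mathcal C_1\cup\mathcal C_2\cup\mathcal C_3$.* Let $o$ be the center of the circle carrying $y_0$. Let $x$ be a site of another group, a retained lattice point, or a boundary node. Then $|x-y_0|\ge2s$ and $|x-o|^2\ge r^2-s^2$.

The circle through $y_0,y_1,y_2$ has radius $r'=(r+t)/2\le2r/3$ and center $o'=y_0-r'\mathbf n$. Hence

$$|x-o'|^2-r'^2=\Big(1-\frac{r'}r\Big)|x-y_0|^2+\frac{r'}r\big(|x-o|^2-r^2\big)>0 .$$

The circles through $y_0,y_1,y_3$ and through $y_0,y_2,y_3$ have radius less than $s$. So $x$ lies strictly outside all three circles.

Their centers are the vertices of the triangle $\{z:|z-y_0|\le|z-y_j|,\ j=1,2,3\}$. The affine function $z\mapsto|z-x|^2-|z-y_0|^2$ is therefore positive on this triangle. If the claim failed along a sequence $\eta\to0$, a limit of circumcenters would be a zero of such a function in the triangle. This proves the claim.

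*Step 3: a lower bound for the penalty.* For $v\in V_0$, let $\bar v_j$ be its average over $\mathcal C_j$, and put $\mathsf Dv=(\bar v_1+\bar v_2+\bar v_3)/3-\bar v_0$. We claim that, for small $\eta$,

$$\|L_hv\|^2\ge c\,\frac{r^3}{s^5}\sum_{\text{groups}}|\mathsf Dv|^2 .\tag{4.1}$$

Consecutive points of a cluster are joined by an edge, since the disc on that diameter contains no other node. The cluster is collinear, so both opposite vertices lie outside it, and the weight of the edge tends to infinity. By (2.3), $v$ oscillates by $o(1)\|\nabla v\|$ on each cluster.

Let $\phi$ be the sum of the basis functions of $\mathcal C_0$. Let $W_j$ be the total weight of the edges from $\mathcal C_0$ to $\mathcal C_j$, and let $W=W_1+W_2+W_3=\|\nabla\phi\|^2$. Since $A$ annihilates affine functions, $\sum_j(W_j/W)(y_j-y_0)=o(1)$. Thus $W_j/W\to1/3$. Using $\|v\|_\infty+\|\nabla v\|\le C\|\Delta_hv\|$, which follows from Lemma 5, we obtain

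$$(\Delta_hv,\phi)/W=\mathsf Dv+o(1)\|\Delta_hv\| .$$

By Step 2, $\phi$ is supported in a rectangle $E$ with sides $3s$ and $4t$ around the group. These rectangles are disjoint, and $\|\phi\|^2\le12st$.

Along an edge from $\mathcal C_0$ to $\mathcal C_1$, we have $\phi\ge1/2$ on a piece whose projection on $\tau$ has length at least $s/3$. Integrating in the direction $\mathbf n$ gives $W\ge cs/t$. Consequently,

$$|\mathsf Dv|\le C(t^3/s)^{1/2}\|\Delta_hv\|_{L^2(E)}+o(1)\|\Delta_hv\| .$$

Since $t^3/s=s^5/r^3$, squaring and summing proves (4.1).

*Step 4: conclusion.* In case (a), take $f_0(x)=cs\,\beta((x-y_0)/s)$, where $\beta$ is smooth, equals one for $|x|\le1/2$, and vanishes for $|x|\ge1$. Then $\|f_0\|_{H^2}\le1$. Put $d=s$ in case (a) and $d=s^2$ in case (b), so that $d^2$ has the order of the asserted lower bound. For small $\eta$, every group has $|\mathsf D(If_0)|\ge cd$. In case (b), this follows from Taylor's formula and definiteness.

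Fix $\lambda$. We are done unless $\|f^*-f_0\|_n^2$ is less than a small multiple of $d^2$, so assume that it is. The cluster sizes give

$$\sum_{\text{groups}}|\mathsf D(f^*-If_0)|^2\le CN\|f^*-f_0\|_n^2 .$$

Thus (4.1) yields $J(\lambda)/\lambda\ge\|L_hf^*\|^2\ge cNd^2r^3/s^5$. Comparing with Theorem 1, we get

$$\text{(a)}\quad c(r/s)^3\le1+r^{6/5}\lambda^{-3/5},\qquad\qquad\text{(b)}\quad c(r/s)^2\le1+r^{4/3}\lambda^{-1/3}.$$

Because $r/s$ is large, it follows that $\lambda\le Cs^5/r^3$ in case (a), and $\lambda\le Cs^6/r^2$ in case (b). By the choice of $s$, both bounds say that $\lambda^{-1/2}\ge cnd^2$. Since $nd^2\le Cn^{5/9}$, Lemma 6 shows that the variance term is at least $cd^2$. ∎

Thus the condition $R\le\rho_n$ guarantees the rate $n^{-2/3}$ over the $H^2$ ball if and only if $\rho_n=O(n^{-1/3})$. For a nonzero $C^2$ field, it does so if and only if $\rho_n=O(n^{-1/6})$.

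## 5. Random Data Locations with a Circular Gap

The designs of Section 4 contain tight clusters. We now show that a gap alone already slows the estimator.

Let $B$ be an open disc with $\bar B\subset\Omega$. Let the locations be independent and uniform on $\Omega\setminus B$, and independent of the errors. Let $\mathcal T$ be a Delaunay triangulation of them. The MSE is now conditional on the locations, and constants may depend on $B$ and $f_0$.

**Theorem 5.** *Let Assumption 1 hold, and let $f_0\in C^2(\bar\Omega)$ vanish on $\partial\Omega$. Then $\operatorname{MSE}(n^{-4/5})=O_P(n^{-3/5})$. If $D^2f_0$ is definite on $\bar B$, then for every $\kappa>0$ there is $c>0$ such that, for all large $n$,*

$$\mathbb P\Big(\inf_{\lambda>0}\operatorname{MSE}(\lambda)\ge cn^{-3/5}\Big)\ge1-\kappa .$$

### 5.1. The triangulation near the gap

Rescale so that $B$ is the unit disc centered at the origin. Put

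$$\ell=n^{-1/5},\qquad s=\sqrt\ell,\qquad\delta=C_0\sqrt{(\log n)/n}.$$

For large $C_0$, Chernoff bounds on finite nets show that the following event $\mathcal G$ has probability tending to one:

- every disc of radius $\delta$ centered in $\bar\Omega\setminus B$ contains a location;
- for each $u\ge\delta$, at most $Cnu$ locations have $|p_i|\le1+u$;
- the hypotheses of Lemma 6 hold in a fixed square disjoint from $\bar B$.

We work on $\mathcal G$, and all expectations over the design include its indicator.

Call a triangle *inner* if $o_T\in B$, and *outer* otherwise. By Lemma 1, outer triangles have $R_T\le\delta$. Inner triangles have $R_T\le1-|o_T|+\delta$, and so lie in $\{|x|\le1+\delta\}$. Call $p_i$ a *rim node* if $|p_i|\le1+\delta$. The edges at rim nodes lie in $\{|x|\le1+3\delta\}$, and all triangles at other nodes are outer.

Let $\nu_i=\int\psi_i\,d\mu$, which is twice the area of the Voronoi cell of $p_i$. Put $\omega_i=0$ at rim nodes. At the other locations, let $\omega_i$ be the largest value of $R_T^2$ among the triangles at $p_i$, so that $\nu_i\le2\pi\omega_i$ there. Finally, let $h_T=\operatorname{diam}T$ and $h_i=\max_{T\ni p_i}h_T$.

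**Lemma 7.** *We have $\mathbb E(\omega_i^2\mid p_i)\le Cn^{-2}$. For $u\ge s$, the expected numbers of locations with $h_i\ge u$, and of triangles with $h_T\ge u$, are at most $C/u$.*

**Proof.** Suppose $u\le\sqrt{\omega_i}\le2u$. Then there is an empty disc of radius $u/2$ centered at a point of a fixed $u/2$-net of $\{x\in\bar\Omega\setminus B:|x-p_i|\le2u\}$. Given $p_i$, this has probability at most $Ce^{-cnu^2}$. Summing over dyadic $u$ gives the first bound.

Now let $h_i\ge u\ge s$. Then $p=p_i$ is a vertex of an inner triangle having another vertex $p'$ with $|p-p'|\ge u/2$. Rotate so that the circumcenter is $(t,0)$ with $t\ge0$, and let $r$ be the circumradius. The polar angles $\theta_1,\theta_2\in[-\pi,\pi]$ of $p,p'$ satisfy $\max(|\theta_1|,|\theta_2|)\ge u/6$. Hence

$$(1-t)^2+ctu^2\le r^2\le(1-t+\delta)^2,$$

and so $t\le C\delta/s^2=o(1)$.

In polar coordinates $(\varrho,\theta)$, the open circumdisc is $\{H(\varrho)<2t\cos\theta\}$, where $H(\varrho)=\varrho-(r^2-t^2)/\varrho$. For $\varrho\ge1$, we have $1\le H'\le3$. Put $y=|p|-1$. We claim that the disc contains one of the two boxes

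$$\{1<\varrho<1+y/6,\ \ 0<\pm(\theta-\theta_1)<u/30\}.$$

If $|\theta_1|\ge u/30$, the box directed toward $\theta=0$ works, by monotonicity. Otherwise $|\theta_2|\ge u/6$, while $|\theta|\le u/15$ in both boxes. There,

$$2t\cos\theta\ge t(1+\cos\theta_2)\ge\tfrac12\{H(|p|)+H(|p'|)\}\ge H(1)+y/2>H(\varrho).$$

The two boxes depend only on $p$ and $u$. Given $p$, the probability that one of them is empty is at most $2e^{-cnuy}$. The expected number of such locations is thus at most $Cn\int_0^\infty e^{-cnuy}dy\le C/u$. By planarity, the triangles with $h_T\ge u$ number at most twice their vertices. ∎

### 5.2. The upper bound

Fix a smooth function $\vartheta:\mathbb R\to[0,1]$ that equals one on $(-\infty,1]$ and zero on $[2,\infty)$. For $\ell\le u\le u_0$, with $u_0$ a small constant, define

$$Z(x)=\tfrac12\{(1+2u)^2-|x|^2\}\,\vartheta\big((|x|-1)/u\big),\qquad g=|1+Z_{\tau\tau}| .$$

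Then $0\le Z_i\le Cu$ and $\|Z\|_n^2\le Cu^3$. The function $g$ vanishes for $|x|\le1+u$, is at most $C/u$ everywhere, and equals one for $|x|\ge1+2u$.

Apply (2.6), with $\rho=\delta$, to a cutoff of the annulus $1+u\le|x|\le1+2u$ supported in $|x|\ge1+u/2$. This shows that the annulus has $\mu$-measure at most $Cu$, and hence $\int g^2d\mu\le C/u$. By (2.5),

$$\nu_i\le(AZ)_i+\int\psi_i\,g\,d\mu .\tag{5.1}$$

Let $\phi\in V_0$. Multiply (5.1) by $|\phi_i|$ and sum. For the first term, use the symmetry of $A$ and the inequality $(A|\phi|)_i\le|(A\phi)_i|$, which follows from (2.3). For the second, use Lemma 3 with $\rho=\delta$ and $\epsilon=u^{3/2}$, noting that $\delta^2\le u^{5/2}$. We obtain

$$|(\nabla If_0,\nabla\phi)|\le C\sum_i\nu_i|\phi_i|\le C\sum_i(Z_i+u^{3/2})|(A\phi)_i|+Cu^{-1/2}\|\phi\| .$$

Lemma 4 now gives

$$J(\lambda)\le C(u^3+\lambda/u),\qquad\ell\le u\le u_0,\quad\lambda>0 .\tag{5.2}$$

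Taking $u=\ell$ and $\lambda\asymp\ell^4$, and using Theorem 2, proves the first part of Theorem 5.

### 5.3. The lower bound

We construct $\phi\in V_0$ such that, with probability at least $1-\kappa$,

$$|(\nabla If_0,\nabla\phi)|\ge c,\qquad\|\phi\|^2\le C\ell,\qquad n\sum_i(A\phi)_i^2\le C\ell^{-3}.\tag{5.3}$$

*Step 1: a smoothing operator.* On nodal vectors in $V_0$, define

$$G=\big(A+\ell^{-2}\operatorname{diag}\omega\big)^{-1},\qquad P=\ell^{-2}G\operatorname{diag}\omega .$$

The matrix being inverted is positive definite with nonpositive off-diagonal entries. Hence $G$ and $P$ have nonnegative entries. The row sums of $A$ are nonnegative, so $G\omega\le\ell^2$ entrywise. With $u=\ell$, (5.1) gives $\nu\le AZ+C\omega/\ell$, and therefore $G\nu\le Z+C\ell\le C\ell$.

Let $F\in C^2(\bar\Omega)$ vanish on $\partial\Omega$. Suppose that $|D^2F|\le M_1$ for $|x|\le1+3\delta$, and $|D^2F|\le M_2$ everywhere. By (2.5), $|AF|\le M_1\nu+CM_2\omega$. Since $F-PF=GAF$, at every node we have

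$$|PF-F|\le C(\ell M_1+\ell^2M_2).\tag{5.4}$$

*Step 2: the test function.* Let $K$ be a large constant. Call $p_i$ *heavy* if $h_i\ge K^3s$, and in that case put $d_i=s^{1/3}h_i^{2/3}\ge K^2s$. Let $\Theta$ be the set of points of $\partial B$ at distance at least $2d_i$ from each heavy $p_i$. Lemma 7 and a dyadic sum give $\mathbb E\sum d_i\le C/K$. For large $K$ and $n$, the set $\Theta$ therefore has length at least $\pi$, with probability at least $1-\kappa/2$.

Take a smooth function $\chi_1$, with values in $[0,1]$, that equals one within distance $s$ of $\Theta$ and vanishes beyond distance $Ks$. We can arrange that $|D^j\chi_1|\le C(Ks)^{-j}$ for $j=1,2$. Set

$$\chi(x)=\chi_1(x)\,\vartheta\big((|x|-1)/(K\ell)\big),\qquad\phi=P\chi .$$

Then $0\le\phi\le1$, and (5.4) gives $|\phi_i-\chi(p_i)|\le C/K^2\le1/2$. From now on, constants may depend on $K$ and $\kappa$.

A heavy $p_i$ is at distance at least $d_i$ from $\operatorname{supp}\chi$. So there is $F\ge\chi$, vanishing at $p_i$ and on $\partial\Omega$, with $|D^2F|\le Cd_i^{-2}$. Since $\phi\le PF$, (5.4) gives

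$$\phi_i\le C\ell/d_i^2=C(s/h_i)^{4/3}\qquad\text{at heavy nodes}.\tag{5.5}$$

Next suppose that $y=|p_i|-1$ exceeds a large multiple of $\ell$. We compare in the same way with $F=\vartheta((|x|-1)/(cy))$, for which $M_1=0$, and obtain $\phi_i\le C\ell^2/y^2$. Thus, at all locations,

$$\phi_i+\chi(p_i)\le C\,\Gamma(p_i),\qquad\Gamma(x):=\big(1+\big||x|-1\big|/\ell\big)^{-2}.\tag{5.6}$$

*Step 3: proof of (5.3).* We have $\int_\Omega\Gamma\le C\ell$. By Lemma 7, each of the quantities

$$\sum_i\omega_i\Gamma(p_i),\qquad n\sum_i\omega_i^2\Gamma(p_i),\qquad s^{8/3}\sum_{h_T\ge s}h_T^{1/3}\tag{5.7}$$

has expectation at most $C\ell$. After enlarging $C$, all three are at most $C\ell$ outside an event of probability $\kappa/4$.

Since $(A\phi)_i=\ell^{-2}\omega_i(\chi(p_i)-\phi_i)$, the third bound in (5.3) follows from (5.6) and (5.7).

For the second bound, the outer triangles contribute at most $C\int\Gamma^2\le C\ell$ to $\|\phi\|^2$. An inner triangle has its vertices outside $B$, so it lies in the annulus $1-h_T^2\le|x|^2\le(1+\delta)^2$. Those with $h_T<K^3s$ therefore have total area at most $C\ell$. Each remaining inner triangle has area at most $Ch_T^3$, and all its vertices are heavy. By (5.5), it contributes at most $Cs^{8/3}h_T^{1/3}$, and (5.7) bounds the sum.

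For the first bound, consider a point $tx$ with $x\in\Theta$ and $1/2\le t\le1$. Its nearest node $p$ is within distance $1-t+\delta$, and is thus a rim node. The identity

$$|p-tx|^2=(|p|-t)^2+t|p|\,\big|p/|p|-x\big|^2$$

gives $|p-x|\le C\sqrt\delta\le s$, so that $\chi(p)=1$. The Voronoi cells of the rim nodes with $\phi_i\ge1/2$ therefore cover an area of at least $3\pi/8$. The Hessian of $f_0$ is definite, with constant sign, near $\bar B$. Hence (2.5) gives

$$|(\nabla If_0,\nabla\phi)|\ge c\sum_{\text{rim}}\nu_i\phi_i-C\sum_i\omega_i\phi_i\ge c-C\ell .$$

This proves (5.3).

*Step 4: conclusion.* For every $\lambda$, (5.3) yields

$$c\le\Big|\sum_i(f_0-f^*)_i(A\phi)_i\Big|+|(\Delta_hf^*,\phi)|\le C\ell^{-3/2}\|f^*-f_0\|_n+C\ell^{1/2}\|L_hf^*\| .$$

So either the squared bias is at least $c\ell^3=cn^{-3/5}$, or $J(\lambda)\ge c\lambda/\ell$. In the second case, (5.2) with $u$ a large multiple of $\ell$ forces $\lambda\le C\ell^4$. Lemma 6 then bounds the variance term below by $c/(n\ell^2)=cn^{-3/5}$. This completes the proof of Theorem 5. ∎

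## 6. Discussion

In the setting considered here, the Delaunay property makes the finite-element estimator consistent for every design, but it does not make it optimal. The variance always obeys the usual bound. The loss comes from the penalty, which is too stiff at the flat triangles along the edge of a gap. Inequality (4.1) shows that a second difference at scale $s$ is charged with weight $r^3/s^5$ there, whereas the $H^2$ norm charges $1/s^2$. Corollary 1 gives an inexpensive remedy. It also shows that nodes placed where there are no data can improve the fit at the data.

Several restrictions should be noted. A constant diffusion tensor $\mathbf K$ is covered by the change of variables $x\mapsto\mathbf K^{-1/2}x$, provided that the triangulation is Delaunay in the new coordinates. Space-varying tensors, which Arnone et al. (2022) allow on quasi-uniform meshes, are not covered, because the weights in (2.3) may become negative. The lower bounds allow $\lambda$ to depend on the design and on $f_0$, but not on the errors. Finally, Theorem 5 uses the circular shape of the gap, and we do not claim the exponent $3/5$ for other shapes.
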